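# The Size of a Reward-Free Information State Embedding in Partially Observable Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embed-then-learn pipeline compresses each agent's history first and learns a policy afterwards. We ask how many bits the embedding must keep if it is fixed before the reward is known and must support an $\epsilon$-optimal policy for every reward. For one agent, $O(\log(1/\epsilon))$ bits suffice. For $N\ge2$ agents with $k$ actions each, $n$ states and horizon $T$, we prove that the worst-case answer is $\Theta(\epsilon^{-(d-1)/2})$ bits, where $d=Tn(k^N-1)$. The number of embedded states is therefore exponential in a power of $1/\epsilon$, whereas $k$ states suffice once the reward is known. Up to a constant factor, the best possible embedding simply lists the actions of a library of precomputed policies. We also give an explicit example with binary sensors in which nearly the whole observation history must be kept, over horizons exponential in the number of states.

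## I. Introduction

In partially observable cooperative multi-agent reinforcement learning (MARL), an agent's history matters for two reasons. It carries information about the state, and it carries information about what the other agents have seen. The first kind of information is summarized by a finite-dimensional belief. No comparable summary is available for the second.

Mao, Zhang, Miehling and Başar [1] proposed an *embed-then-learn* pipeline for this setting. Local histories are mapped to an *information state embedding*, and a learning algorithm then runs on the embedding. They bound the value error in terms of the embedding's prediction errors, assuming that the map is injective. Their analysis does not say how small a good embedding can be.

If the embedding may be tailored to the reward, this question is trivial, because it can output the optimal action. A separate embedding stage is most useful when it can be carried out before the task is known. The finite-memory and principal-component baselines of [1] are of this kind. We therefore ask: *how many bits must each agent keep so that every reward can still be optimized to within $\epsilon$?*

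We answer this up to a constant factor. An obvious approach is to solve a representative list of tasks in advance and store the action that each solution would take. For a single agent this is very wasteful, since one quantized belief serves all tasks. For a team it cannot be improved in the worst case. Nearby rewards can require the agents to coordinate on independent parts of their observations, even when those parts tell an individual agent nothing about the state.

**Related Work.** Conditions for lossless compression of private histories are given in [2], [3]. Approximate information states were developed for one agent in [4]. Kao and Subramanian [5] extended them to non-injective compressions in teams. The bounds in [1], [4], [5] take a compression as given and estimate its loss. Bedaywi et al. [6] coarsen the observations of a common-interest communication game to a size independent of the observation sets, but their coarsening is built from the reward.

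Comparison of information across all payoffs goes back to Blackwell. Its exact version for teams appears in [7], [8]. Closest in spirit is the work of Gensbittel, Pęski and Renault [9]. They show that information structures cannot be finitely approximated uniformly over zero-sum games with unrestricted action sets. We fix the action sets, require the approximation to be computed locally from the agents' observations, and determine the rate. We know of no earlier bound of this kind for teams.

Our upper bound combines the idea of a convex coverage set [10] with the polytope approximation of Dudley and Bronshtein–Ivanov [11]. The lower bound uses the Friedgut–Kalai–Naor theorem [12], [13] and the random access coding bound [14]. It also borrows a device from probabilistically checkable proofs [15], in which a dictatorship test forces strategies into a rigid form.

**Contribution.** **1)** We determine the worst-case size of a reward-free embedding, with the exact exponent, for all $N,n,k\ge2$ and $T\ge1$. **2)** We derive a tradeoff between the dimension of a real-valued embedding and the Lipschitz constant of the policies that read it. **3)** In the independent-noise model of [1], we show that the injectivity assumed there can be nearly necessary.

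**Notation.** Subscripts index time and superscripts index agents. We write $[k]=\{0,\dots,k-1\}$. Logarithms are in base two, and $H_2$ is the binary entropy. For arrays, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are Euclidean. For functions on $[k]^\Omega$, inner products and the norms $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_4$ refer to the uniform distribution. Constants, including those in $O(\cdot)$, depend only on $(n,k,N,T)$.

## II. Model and Preliminaries

A team of $N$ agents acts at times $1,\dots,T$. The state set is $\mathcal X=\{1,\dots,n\}$ and each action set is $[k]$, with $n,k\ge2$. An *environment* specifies:

- the law of $X_1$ and transition kernels $K_t(x'\mid x,a)$;
- finite observation sets;
- the joint law of $Y_t^{1:N}$ given $(X_t,A_{t-1}^{1:N})$, or given $X_1$ when $t=1$.

This is a standard Dec-POMDP without its reward. Observation noise may be correlated across agents. The model of [1] has independent noise, and we return to it in Section IV.

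A strategy $g$ maps each local history $H_t^i=(Y^i_{1:t},A^i_{1:t-1})$ to a distribution over actions. Every strategy is a mixture of deterministic ones. A *reward* is a sequence $R$ of functions $R_t:\mathcal X\times[k]^N\to[0,1]$. The value of $g$ is
$$J(g,R)=\mathbb E^g\sum_tR_t(X_t,A_t)=\langle R,\mu^g\rangle,$$
where $\mu_t^g(x,a)=\mathbb P^g(X_t=x,A_t=a)$ is the *occupancy* of $g$. We use the same formula for arbitrary real arrays $r$ in place of $R$.

Every occupancy satisfies
$$\sum_a\mu_1(x,a)=\mathbb P(X_1=x),\qquad \sum_a\mu_{t+1}(x',a)=\sum_{x,a}\mu_t(x,a)K_t(x'\mid x,a).\tag{1}$$
These $nT$ equations are block triangular and linearly independent. They define an affine space of dimension
$$d=Tn(k^N-1).$$
We denote its space of directions by $\mathcal V$.

We use two standard facts.

*Orthogonal decomposition* [16, Chs. 8 and 10]. Every function $u$ on $[k]^\Omega$ is an orthogonal sum $\sum_{S\subseteq\Omega}u_S$. Here $u_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The degree-$j$ part of $u$ is $\sum_{|S|=j}u_S$. If $u$ has degree at most two, hypercontractivity gives $\|u\|_4\le C_k\|u\|_2$, with $C_k$ independent of $\Omega$.

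*Random access coding* [14]. Let $U_1,\dots,U_m$ be independent and uniform on $[k]$, and let $S$ take at most $2^B$ values. Suppose each $U_l$ can be guessed from $S$ with error probability at most $p\le1/2$. Then $B\ge\sum_lI(S;U_l)$, and Fano's inequality gives
$$B\ge m\,[\log k-H_2(p)-p\log(k-1)].\tag{2}$$
For $p=1/4$, the bracket exceeds $1/6$ for every $k\ge2$.

## III. Universal Embedding

We first define the size of a reward-free embedding. We then determine it, postponing the construction behind the lower bound to the last subsection.

### A. Universal Embedding: Definition

**Definition 1 ($\epsilon$-universal embedding).** A *$B$-bit embedding* is a family of maps $\alpha_t^i$ on local histories, each taking at most $2^B$ values. An *embedded strategy* chooses the distribution of $A_t^i$ as a function of $\alpha_t^i(H_t^i)$. The embedding is *$\epsilon$-universal* if, for every reward $R$, some embedded strategy $\hat g$ satisfies
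$$J(\hat g,R)\ge\max_gJ(g,R)-\epsilon .$$
Let $B^*(\epsilon)$ be the least $B$ such that every environment with parameters $(n,k,N,T)$ has an $\epsilon$-universal $B$-bit embedding.

**Remark 1.** The embedding may be designed with full knowledge of the environment. As in [1], it need not be recursive. Unlike in [1], we judge it directly by the values it supports, and over all rewards. Our lower bounds hold a fortiori for recursive or learned embeddings. They use no common observations, so giving strategies free access to common information, as [1] does, would not affect them.

For comparison, we record the standard consequence of belief quantization.

**Proposition 1.** *If $N=1$, then $B^*(\epsilon)\le(n-1)\log(2+2nT^2/\epsilon)$.*

*Proof.* Round the first $n-1$ coordinates of the belief down to multiples of $1/\lceil 2nT^2/\epsilon\rceil$, and put the remaining mass on the last coordinate. The $\ell_1$ error is at most $\epsilon/T^2$. For any reward, the optimal action value $Q_t(\cdot,a)$ is a maximum of linear functions with coefficients in $[0,T]$. It is therefore $T/2$-Lipschitz on the simplex. Acting greedily at the rounded belief loses at most $\epsilon/T$ in each Bellman equation, and at most $\epsilon$ in total. ∎

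### B. Universal Embedding: Size Analysis

Our main result is that a second agent changes the answer from logarithmic to polynomial.

**Theorem 1.** *Let $N,n,k\ge2$, $T\ge1$ and $d=Tn(k^N-1)$. There are constants $c,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$,*
$$c\,\epsilon^{-(d-1)/2}\le B^*(\epsilon)\le C\,\epsilon^{-(d-1)/2}.$$
*The lower bound holds even if only the first observation of agent 1 is compressed.*

The lower bound rests on the following statement, proved in Section III-C.

**Proposition 2.** *For all sufficiently small $\epsilon$, there are an environment, an integer $m=\Omega(\epsilon^{-(d-1)/2})$ and rewards $R^{(1)},\dots,R^{(m)}$ with the following property. The observation $Y_1^1$ determines an event $\mathcal E$ of positive probability and variables $U_1,\dots,U_m$ that are independent and uniform on $[k]$ given $\mathcal E$. Every $\epsilon$-optimal strategy for $R^{(l)}$ satisfies*
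$$\mathbb P(A_1^1\ne U_l\mid\mathcal E)\le1/8 .$$

*Proof of Theorem 1.* In the environment of Proposition 2, a universal embedding lets us guess every $U_l$ from $\alpha_1^1(Y_1^1)$. Applying (2) conditionally on $\mathcal E$ gives $B\ge m/6$.

For the upper bound, let $\mathcal K$ be the convex hull of the occupancies of deterministic strategies. It has diameter at most $2\sqrt T$ and lies in a $d$-dimensional affine space. Translate and rescale it into the unit ball of $\mathbb R^d$.

We recall the argument of [11]. Take a $\sqrt\delta$-net of the sphere of radius two with $O(\delta^{-(d-1)/2})$ points, and project each point onto $\mathcal K$. Given a unit vector $u$, let $x\in\mathcal K$ maximize $\langle u,\cdot\rangle$. The point $z=x+\lambda u$ lies on the sphere for some $\lambda\ge1$, and it projects to $x$. Let $z'$ be a net point within $\sqrt\delta$ of $z$, with projection $x'$. Then
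$$\lambda\langle u,x-x'\rangle\le\langle(z-x)-(z'-x'),\,x-x'\rangle\le\delta .$$
The first inequality holds because $\langle z'-x',x-x'\rangle\le0$. The second holds because the projection and the identity minus the projection are both nonexpansive.

By Carathéodory's theorem, each projected net point is a mixture of at most $d+1$ deterministic occupancies. Since $|R|=O(1)$, taking $\delta$ proportional to $\epsilon$ gives deterministic strategies $g^{(1)},\dots,g^{(M)}$, with $M=O(\epsilon^{-(d-1)/2})$, such that every reward has an $\epsilon$-optimal strategy in the list. Define
$$\alpha_t^i(h)=\big(g_t^{(1),i}(h),\dots,g_t^{(M),i}(h)\big).$$
This embedding uses $M\log k$ bits and implements every strategy in the list. ∎

An injective map can put any finite set of histories on a line, so dimension alone is not a meaningful measure of size. It becomes meaningful when the policies have bounded sensitivity.

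**Corollary 1.** *In the environment of Proposition 2, suppose $\alpha_1^1$ takes values in $[0,1]^D$. Suppose every reward has an $\epsilon$-optimal embedded strategy whose first rule for agent 1 is $L$-Lipschitz from the sup norm to total variation, where $L>0$. Then*
$$D\log(8L+2)=\Omega(\epsilon^{-(d-1)/2}).$$

*Proof.* Round the embedding to a grid of mesh $1/\lceil8L\rceil$, which has at most $(8L+2)^D$ points. Each guessing error increases by at most $1/8$. Apply (2) with $p=1/4$. ∎

### C. Constructing a Hard Environment

The agents receive long words of symbols, arranged in $m$ blocks. A *test* forces them to read one common position of their words at each time. A *link* forces these positions to lie in one block. A *payload* then places the occupancies of the blocks on a sphere in $\mathcal V$, so that each block is best for a different reward. No constant below depends on $m$.

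**Ingredients.** Let $X_1$ be uniform. Set $s(1)=1$ and $s(x)=-1/(n-1)$ for $x\neq1$. Then $\mathbb E\,s(X_1)=0$ and $v:=\mathbb E\,s(X_1)^2>0$. For $a\in[k]^N$ and $b\in[k]$, put
$$e(a)=\sum_{i<i'}\Big(\mathbf 1\{a^i=a^{i'}\}-\frac1k\Big),\qquad \psi(b)=\mathbf 1\{b=0\}-\frac1k .$$
The function $e$ is unchanged when one permutation of $[k]$ is applied to all entries of $a$. For uniform $a$, it has mean zero given any single $a^i$.

With $\rho=1/(TN^2)$ and $\lambda=\rho/k$, define
$$p(a\mid x)=k^{-N}\big(1+\rho\,s(x)e(a)\big)\ge k^{-N}/2 .$$
Under $p(\cdot\mid x)$, each $a^i$ is uniform, and for $i\neq i'$,
$$\mathbb P(a^{i'}=b'\mid a^i=b)=\tfrac1k+\lambda s(x)\big(\mathbf 1\{b'=b\}-\tfrac1k\big).\tag{3}$$

Let $\mathcal Q$ be the linear space of arrays $q=(q_{i,t}(a\mid x))$ such that each signed measure $q_{i,t}(\cdot\mid x)$ has zero marginal on $a^{i'}$ for every $i'\ne i$. We will choose a constant $\kappa\in(0,1/4]$ and small *payloads* $q^{(1)},\dots,q^{(m)}\in\mathcal Q$.

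**Observations.** Let $\Omega=\{1,\dots,m\}\times\{1,\dots,T\}$ be the set of positions. At time 1, agent $i$ observes a word $W^i\in[k]^\Omega$ and possibly a flag. Write $W_\omega=(W^1_\omega,\dots,W^N_\omega)$. A hidden mode is drawn independently of $X_1$. Given $X_1=x$, the modes are as follows.

- *Test mode*, with probability $1-2\kappa$. The $W_\omega$ are independent with law $p(\cdot\mid x)$. No agent is flagged.
- *Link mode*, with probability $\kappa$. The blocks $(W_{j,1},\dots,W_{j,T})$ are independent. Relative to the uniform law, each has density
$$1-\rho\,s(x)\,\psi(W^1_{j,1})\sum_{t\ge2}e(W_{j,t}).$$
No agent is flagged.
- *Payload mode $i$*, with probability $\kappa/N$ for each $i$. The $W_{j,t}$ are independent with laws $p(\cdot\mid x)+q^{(j)}_{i,t}(\cdot\mid x)$. Only agent $i$ is flagged, and its flag reveals $x$.

The construction has the following property.

**(U)** *In every mode, the word of an unflagged agent is uniform on $[k]^\Omega$.*

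There are no observations after time 1.

**Dynamics.** If $A_1^1=0$, then with probability $\kappa$ the state $X_2$ is redrawn uniformly. Otherwise $X_2=X_1$. The state never changes afterwards.

For a real array $r$, let $G_r(x,a_{1:T})$ be the expected total reward of the action sequence $a_{1:T}$ from $X_1=x$. Then $J(g,r)=\mathbb E\,G_r(X_1,A_{1:T})$. Our rewards will be close to $r^0_t(x,a)=s(x)e(a)$. With $G^0(x,a_{1:T})=s(x)\sum_te(a_t)$, we have
$$G_{r^0}=G^0-\kappa\,s(x)\mathbf 1\{a_1^1=0\}\sum_{t\ge2}e(a_t),\qquad \|G_r-G^0\|_\infty=O(\kappa+\|r-r^0\|_\infty).\tag{4}$$

**Plans.** A *plan* is a sequence $P=(\omega_t,\pi_t)_{t\le T}$ of positions and permutations of $[k]$. Under $P$, every agent $i$ plays $\pi_t(W^i_{\omega_t})$ at time $t$, whether flagged or not. The *standard plan* $P_j$ has $\omega_t=(j,t)$ and $\pi_t=\mathrm{id}$ for all $t$.

We start with a $k$-valued form of the Friedgut–Kalai–Naor theorem; compare [12], [13] and the fourth-moment proof in [16, Ch. 9]. For $f:[k]^\Omega\to[k]$, put $F=(\mathbf 1\{f=b\}-1/k)_{b\in[k]}$. Let $\bar F$ be the degree-one part of $F$, and let $\delta(f)=\|F-\bar F\|^2$.

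**Lemma 1.** *There are a position $\omega$ and a permutation $\pi$ such that $\mathbb P(f(W)\ne\pi(W_\omega))=O(\delta(f))$ for uniform $W\in[k]^\Omega$.*

*Proof.* We may assume that $\delta=\delta(f)$ is below a small constant. Fix $b$. Let $u=\mathbf 1\{f=b\}$ have mean $p_b$ and degree-one part $\sum_\omega\ell_\omega$. Put
$$\tilde u=p_b+\sum_\omega\ell_\omega,\qquad \nu_\omega=\|\ell_\omega\|^2,\qquad \nu=\sum_\omega\nu_\omega .$$
Then $|p_b-1/k|\le\sqrt\delta$ and $\|u-\tilde u\|^2\le\delta$. Hence $\nu\ge p_b(1-p_b)-\delta\ge1/(4k)$.

The degree-two part of $\tilde u^2-\tilde u$ is $Z=\sum_{\omega\ne\omega'}\ell_\omega\ell_{\omega'}$. Since $u^2=u$,
$$\|Z\|^2=\mathbb E[(\tilde u-u)(\tilde u+u-1)Z]\le\sqrt\delta\,\|\tilde u+u-1\|_4\|Z\|_4=O(\sqrt\delta)\,\|Z\|.$$
The inequality is Hölder's, and the last step is hypercontractivity for $\tilde u$ and $Z$. If $\omega(b)$ maximizes $\nu_\omega$, it follows that
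$$2\nu(\nu-\nu_{\omega(b)})\le2\sum_{\omega\ne\omega'}\nu_\omega\nu_{\omega'}=\|Z\|^2=O(\delta).$$
Therefore $\|u-\mathbb E[u\mid W_{\omega(b)}]\|^2=O(\delta)$.

If $\omega(b)\ne\omega(b')$, the two conditional expectations are independent. This would give $0=\mathbb P(f=b,f=b')=p_bp_{b'}+O(\sqrt\delta)$, which is impossible. So all the $\omega(b)$ equal one position $\omega$.

Let $\pi(W_\omega)$ be a most likely value of $f$ given $W_\omega$. Then
$$\mathbb P(f\ne\pi(W_\omega))\le\mathbb E\Big[1-\sum_b\mathbb P(f=b\mid W_\omega)^2\Big]=\sum_b\big\|\mathbf 1\{f=b\}-\mathbb P(f=b\mid W_\omega)\big\|^2=O(\delta).$$
Every $p_b$ is close to $1/k$, so $\pi$ is onto and hence a permutation. ∎

**Lemma 2 (Test).** *Let $\tau=\binom N2\lambda v(1-1/k)$. There is $c_0>0$ such that, for any $f^1,\dots,f^N:[k]^\Omega\to[k]$, some $(\omega,\pi)$ satisfies*
$$\mathbb E_{\rm test}\big[s(X_1)\,e(f^1(W^1),\dots,f^N(W^N))\big]\le\tau-c_0\sum_i\mathbb P\big(f^i(W^i)\ne\pi(W^i_\omega)\big).$$
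*The left side equals $\tau$ when all agents apply the same permutation to the same position.*

*Proof.* Fix two agents with functions $f,f'$, and write $\delta=\delta(f)$ and $\delta'=\delta(f')$. The inner product of $F(w)$ and $F'(w')$ in $\mathbb R^k$ is $\mathbf 1\{f(w)=f'(w')\}-1/k$. By (3), the channel between the two agents multiplies mean-zero functions of one symbol by $\lambda s(x)$. This pair therefore contributes
$$\begin{aligned}\sum_S\lambda^{|S|}\,\mathbb E[s(X_1)^{|S|+1}]\,\langle F_S,F'_S\rangle&\le\lambda v\Big[\langle\bar F,\bar F'\rangle+\frac\lambda2(\delta+\delta')\Big]\\&\le\lambda v\Big[1-\frac1k-D\Big],\end{aligned}$$
where $D=\frac12\|\bar F-\bar F'\|^2+\frac14(\delta+\delta')$.

The first inequality holds because the term $S=\emptyset$ vanishes, and the coefficients with $|S|\ge2$ have magnitude at most $\lambda^2v$. The second uses $\|\bar F\|^2=1-1/k-\delta$, its analogue for $\bar F'$, and $\lambda\le1/2$.

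We have $\delta\le4D$. Evaluating both functions at the same uniform word, we also have
$$2\,\mathbb P(f\ne f')=\|F-F'\|^2\le\|\bar F-\bar F'\|^2+2\delta+2\delta'\le8D.$$
Apply Lemma 1 to $f^1$, and use the last bound for each pair $(1,i)$. This proves the inequality. For a common position and permutation, $F=F'=\bar F$, which gives the value $\tau$. ∎

For a deterministic strategy, let $f_t^i(W^i)$ be the action of agent $i$ at time $t$ when it is unflagged.

**Lemma 3 (Reduction to plans).** *There are $\kappa,\eta_0>0$ with the following property. Suppose $\|r-r^0\|_\infty\le\eta_0$ and $\max_j\|q^{(j)}\|_\infty\le\eta_0$. Then, for every deterministic strategy $g$, some plan $P$ satisfies*
$$J(g,r)\le J(P,r)-\frac{c_0}4\Delta,\qquad \Delta=\sum_{i,t}\mathbb P\big(f_t^i(W)\ne\pi_t(W_{\omega_t})\big),$$
*where $W$ is a uniform word.*

*Proof.* We require $\eta_0\le k^{-N}/2$, so that the payload laws are probability distributions. Obtain $(\omega_t,\pi_t)$ from Lemma 2 at each time. Let $g'$ make unflagged agents follow this plan, while flagged agents keep their rules from $g$.

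By (U), the action sequences under $g$ and $g'$ differ with probability at most $\Delta$ in every mode. Passing from $g$ to $g'$ raises $\mathbb E_{\rm test}G^0$ by at least $c_0\Delta$. Hence
$$J(g',r)-J(g,r)\ge(1-2\kappa)c_0\Delta-2\Delta\big(\|G_r-G^0\|_\infty+2\kappa\|G_r\|_\infty\big).$$
By (4), this is at least $c_0\Delta/4$ when $\kappa$ and $\eta_0$ are small.

Now consider a flagged agent $i$ with word $w$. It knows the mode and $X_1=x$, and all other agents are following the plan. Positions are independent given $x$. The conditional law of another agent's symbol at $\omega_t$ is therefore within $O(\eta_0)$ of (3).

By (4), the conditional value of playing $a^i_{1:T}$ is
$$(N-1)\lambda s(x)^2\sum_t\mathbf 1\{a_t^i=\pi_t(w_{\omega_t})\}+O(\kappa+\eta_0),$$
plus a term that does not depend on $a^i_{1:T}$. Since $s(x)^2\ge(n-1)^{-2}$, following the plan is optimal when $\kappa$ and $\eta_0$ are small. The flagged rules of different agents act in different modes, so $J(P,r)\ge J(g',r)$. ∎

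We fix this $\kappa$ from now on. For $T\ge2$, call a plan *linked in block $j$* if
$$\omega_1=(j,1),\qquad \pi_1(0)=0,\qquad \omega_t\in\{(j,2),\dots,(j,T)\}\quad\text{for all }t\ge2 .$$
For $T=1$, every plan is called linked, in the block that it reads.

**Lemma 4 (Link).** *There are $c_1>0$ and $\eta_1\in(0,\min\{\eta_0,1\}]$ with the following property. If $\|r-r^0\|_\infty\le\eta_1$ and $\max_j\|q^{(j)}\|_\infty\le\eta_1$, then every unlinked plan is worse than every standard plan by at least $c_1$.*

*Proof.* Assume $T\ge2$. First take $r=r^0$ and all payloads zero. Outside the link mode, $(X_1,W)$ then has the test law.

Under that law and given $X_1$, the symbol $W^1_{\omega_1}$ is uniform and independent of $e(W_{\omega_t})$. This is clear when $\omega_1\ne\omega_t$. When the positions coincide, it holds because $p$ and $e$ are invariant under adding a constant modulo $k$ to all entries. By (4), every plan thus has the same value $T\tau-\kappa(T-1)\tau/k$ outside the link mode.

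In the link mode, each single $W_\omega$ is independent of $X_1$, so $G^0$ has mean zero. It remains to evaluate, for $t\geq 2$,
$$-\kappa\,\mathbb E_{\rm link}\big[s(X_1)\mathbf 1\{\pi_1(W^1_{\omega_1})=0\}\,e(W_{\omega_t})\big].\tag{5}$$
The pair $(W_{\omega_1},W_{\omega_t})$ is independent of $X_1$ unless the two positions are $(j,1)$ and $(j,t')$ for some $j$ and some $t'\ge2$. In the independent case, (5) vanishes. The two remaining cases are these.

- If $\omega_t=(j,1)$ and $\omega_1=(j,t')$, then (5) is a multiple of the uniform mean of $\psi(a^1)e(a)$, which is zero.
- If $\omega_1=(j,1)$ and $\omega_t=(j,t')$, then (5) equals $\gamma\,(\mathbf 1\{\pi_1(0)=0\}-1/k)$. Here $\gamma=\kappa\rho v\,\mathbb E[e^2]/k>0$, with the mean taken under the uniform law.

Thus all linked plans have the same value, and every other plan loses at least $\kappa\gamma(1-1/k)$.

A plan reads at most $T$ positions. Restoring $r$ and the payloads therefore changes its value by $O(\eta_1)$, uniformly in $m$. A sufficiently small $\eta_1$ preserves half of the gap. ∎

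The occupancy of $P_j$ depends on the payloads only through $q^{(j)}$. Write it as $\Psi(q^{(j)})$. The map $\Psi$ is polynomial and does not depend on $j$ or $m$. It takes values in $\mu^0+\mathcal V$, where $\mu^0=\Psi(0)$.

**Lemma 5 (Payload).** *There is $\beta_0>0$ such that every $\mu^0+u$ with $u\in\mathcal V$ and $|u|\le\beta_0$ equals $\Psi(q)$ for some $q\in\mathcal Q$ with $\|q\|_\infty\le\eta_1$.*

*Proof.* By the submersion theorem, it suffices to show that $D\Psi(0)$ has rank $d$. Let $\mathcal Z$ be the space of arrays $z(a\mid x)$ with $\sum_az(a\mid x)=0$ for all $x$. Its dimension is $n(k^N-1)$.

For any $t$, every $z\in\mathcal Z$ can be written as $\sum_iq_{i,t}$ with admissible summands. For $i\ge2$, take $q_{i,t}(a\mid x)=k^{1-N}z^i(a^i\mid x)$, where $z^i$ is the marginal of $z$ on $a^i$. Then take $q_{1,t}=z-\sum_{i\ge2}q_{i,t}$.

Varying only the time-1 entries of $q$ changes $\mu_1$ by $\frac{\kappa}{Nn}z$. For $t\ge2$, varying only the time-$t$ entries changes only $\mu_t$. That change is $\frac\kappa{Nn}z$ multiplied, in the state variable, by the invertible matrix
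$$\Big(1-\frac\kappa k\Big)I+\frac{\kappa}{kn}\mathbf 1\mathbf 1^{\top}.$$
These variations form a block triangular system of rank $T\dim\mathcal Z=d$. ∎

*Proof of Proposition 2.* A plan linked in block $j$ has $\omega_t=(j,\sigma(t))$ for some map $\sigma$. It triggers the redraw of the state in the same way as $P_j$. Its occupancy is therefore $\Gamma\Psi(q^{(j)})$, where
$$(\Gamma\mu)_t(x,a)=\mu_{\sigma(t)}(x,\pi_t^{-1}a).$$
There are $O(1)$ such maps $\Gamma$, and the standard plan corresponds to the identity. Each of them fixes $r^0$. Each also fixes $\mu^0$: with zero payload, the laws of $(X_t,W_{j,t})$ under $P_j$ are invariant under relabeling $W_{j,t}$, and they coincide for all $t\ge2$.

We first break these symmetries. Choose distinct unit vectors $y_1,\dots,y_T\in\mathbb R^n$ with positive entries, and put
$$\zeta_t(x,a)=y_t(x)\chi(a^N),\qquad \chi(b)=b-\frac{k-1}2 .$$
For fixed $(t,x,a^1)$, both $r^0$ and $\zeta$ sum to zero over the other agents' actions. The transitions depend on the actions only through $a^1$. Hence $r^0,\zeta\in\mathcal V$ by (1).

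We also have $\langle r^0,\Gamma\zeta\rangle=0$ for every $\Gamma$. For $\Gamma\ne\mathrm{id}$,
$$\langle\zeta,\Gamma\zeta\rangle=k^{N-1}\sum_t\langle y_t,y_{\sigma(t)}\rangle\sum_b\chi(b)\chi(\pi_t^{-1}b)<|\zeta|^2 .$$
The inequality is strict because $0<\langle y_t,y_{t'}\rangle<1$ for $t\ne t'$, and because $\chi$ is injective.

Put $r^*=r^0+\eta\zeta$, with $\eta>0$ and $\|\eta\zeta\|_\infty\le\eta_1/2$. Then $\langle r^*,\Gamma r^*\rangle<|r^*|^2$ for all $\Gamma\ne\mathrm{id}$. By continuity, there are $c_2>0$ and a cap $\mathcal C$ around $r^*$ on the sphere $\{r\in\mathcal V:|r|=|r^*|\}$ such that
$$\|r-r^0\|_\infty\le\eta_1,\qquad\langle r,\Gamma r'\rangle\le|r^*|^2-c_2\qquad(r,r'\in\mathcal C,\ \Gamma\ne\mathrm{id}).\tag{6}$$
Set $\beta=\beta_0/|r^*|$. All choices so far are independent of $m$ and $\epsilon$.

Let $\theta^2=32N^2\epsilon/\beta$. The cap has dimension $d-1$. For small $\epsilon$, it therefore contains points $r^{(1)},\dots,r^{(m)}$ at mutual distance at least $\theta$, with
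$$m=\Omega(\theta^{-(d-1)})=\Omega(\epsilon^{-(d-1)/2}).$$
By Lemma 5, we can choose payloads with $\Psi(q^{(j)})=\mu^0+\beta r^{(j)}$. This completes the definition of the environment.

Under $r^{(l)}$, the plan linked in block $j$ with map $\Gamma$ has value
$$\langle r^{(l)},\mu^0\rangle+\beta\langle r^{(l)},\Gamma r^{(j)}\rangle .$$
Compared with $P_l$:

- a standard plan $P_j$ with $j\ne l$ loses $\beta|r^{(l)}-r^{(j)}|^2/2\ge\beta\theta^2/2$;
- a nonstandard linked plan loses at least $\beta c_2$, by (6);
- an unlinked plan loses at least $c_1$, by Lemma 4.

Take $\epsilon$ small enough that $\beta\theta^2/2\le\min\{c_0/4,\,c_1,\,\beta c_2\}$. Let $\mathcal E$ be the event that agent 1 is unflagged, and let $U_l=W^1_{l,1}$. By (U), the $U_l$ are independent and uniform given $\mathcal E$. Every deterministic strategy $g$ satisfies
$$J(P_l,r^{(l)})-J(g,r^{(l)})\ge\frac{\beta\theta^2}2\,\mathbb P^g(A_1^1\ne U_l\mid\mathcal E).\tag{7}$$
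To see this, take the plan given by Lemma 3. If it is $P_l$, then $\Delta$ is at least the probability in (7). If it is any other plan, that plan already loses $\beta\theta^2/2$. Inequality (7) extends to randomized strategies by averaging.

Finally, $\|r^{(l)}\|_\infty\le N^2$, so $R^{(l)}=\frac12+r^{(l)}/(2N^2)$ takes values in $[0,1]$. For this reward, (7) gives a loss of at least $8\epsilon\,\mathbb P^g(A_1^1\ne U_l\mid\mathcal E)$. The claim follows. ∎

## IV. An Explicit Example

The preceding environment depends on $\epsilon$ and has large observation sets with correlated noise. In this section we show that a large gap also occurs at constant accuracy, with binary observations, in the model of [1]. The correlation now accumulates over time through the state.

**Theorem 2.** *Let $n_0,m$ be positive integers with $m\le e^{n_0/16}$. There is a two-agent environment with $8n_0$ uncontrolled states, horizon $T=m+1$, binary actions, and binary observations that are deterministic functions of the state, with the following property. For $0\le\epsilon\le1/8$, the minimum size $B$ of an $\epsilon$-universal embedding satisfies*
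$$(1-H_2(4\epsilon))\,m\le B\le m .$$

*Proof.* Choose $w_1,\dots,w_m\in\{\pm1\}^{n_0}$ with $|\langle w_j,w_l\rangle|\le n_0/2$ for $j\ne l$. By Hoeffding's inequality, random vectors fail with probability at most $m(m-1)e^{-n_0/8}<1$.

Draw $(\xi,\iota)$ uniformly from $\{1,\dots,n_0\}\times\{\pm1\}$, and put $\Theta_j=\iota\,w_j(\xi)$. The state at time $t$ is $(\xi,\iota,Y_t^1,Y_t^2)$, and agent $i$ observes $Y_t^i\in\{\pm1\}$. Given $(\xi,\iota)$, the observation pairs at times $t\le m$ are independent, with law
$$\tfrac14\big(1+\tfrac12\Theta_t\,y^1y^2\big).$$
At time $T$, both observations equal $1$. Storing the observation history takes $m$ bits and implements every deterministic strategy, which gives the upper bound.

Label the actions $\pm1$. For $l\le m$, define
$$R_t^{(l)}=\mathbf 1\{a^1=1\}\quad(t\le m),\qquad R_T^{(l)}=\tfrac12(1+\Theta_l\,a^1a^2).$$
Playing $1$ until time $m$ and then playing $Y_l^i$ earns $m+3/4$.

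Take an $\epsilon$-optimal embedded strategy for $R^{(l)}$. We may assume that agent 1 plays $1$ at all times $t\le m$. Indeed, if it deviates with probability $p$, removing the deviations gains at least $p$ before time $T$ and loses at most $p$ at time $T$. Its last embedded state is then a function $S$ of $Y^1_{1:m}$, and this function is the same for every $l$.

Let $f^i(y)=\mathbb E[A_T^i\mid Y^i_{1:m}=y]$, with Fourier coefficients $\hat f^i(I)$ for $I\subseteq\{1,\dots,m\}$. Then
$$\mathbb E[\Theta_lA_T^1A_T^2]=\sum_I2^{-|I|}\,\mathbb E\Big[\Theta_l\prod_{j\in I}\Theta_j\Big]\hat f^1(I)\hat f^2(I)\le\frac14+\frac14|\hat f^1(\{l\})| .$$
The inequality holds because the multiplier is $1/2$ for $I=\{l\}$ and has magnitude at most $1/4$ otherwise, while $\sum_I|\hat f^1(I)\hat f^2(I)|\le1$.

The loss is therefore at least $(1-|\hat f^1(\{l\})|)/8$. Consequently, either $A_T^1$ or $-A_T^1$ guesses $Y_l^1$ from $S$ with error probability at most $4\epsilon$. The bits $Y^1_{1:m}$ are independent and uniform, so (2) gives the lower bound. ∎

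With $m=\lfloor e^{n_0/16}\rfloor$ and $\epsilon=1/64$, a universal embedding must keep more than $0.66m$ bits. A centralized controller in the same environment needs only $O(n_0^2)$ bits, with an absolute constant, by Proposition 1. For each fixed reward $R^{(l)}$, one recursively stored bit per agent is lossless.

## V. Concluding Remarks and Future Directions

We have determined how much a team must retain when its histories are embedded before its task is chosen. The worst-case size is $\Theta(\epsilon^{-(d-1)/2})$ bits, compared with $O(\log(1/\epsilon))$ for one agent and $\log k$ for a known reward. A general guarantee for a substantially smaller embedding must therefore use the reward or restrict the environment.

Two questions remain open here. The embedding in our upper bound need not admit a recursive update, and the cost of requiring one is not determined. Also, Theorem 2 shows that independent observation noise does not remove the gap between one agent and two, but we have not found the exact exponent under that restriction.
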